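# The Cost of Non-Execution Risk in Optimal Liquidation with Small Limit Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guéant and Lehalle showed that optimal liquidation with limit orders of size $\Delta$, for a risk-averse trader and a general intensity function $\Lambda$, converges to an Almgren–Chriss problem as $\Delta\to0$. Their theorem gives no rate. We keep its hypotheses, add that the terminal penalty is Lipschitz, and compute the first correction. When the limiting strategy sells everything with a positive Lagrange multiplier, the certainty equivalent lies below its limit by $(\frac12\rho+o(1))\Delta\log(1/\Delta)$, where $\rho$ is explicit. For convex penalties, one formula covers complete liquidation, partial liquidation and the transition between them, for one or several assets. If moreover $\Lambda''$ is locally Hölder, its remainder is locally uniformly $O(\Delta)$, and the single-asset optimal quotes converge at the rate $\sqrt\Delta$, which is in general sharp. Under a regularity condition on the tail of $\Lambda$, the uniform error in the single-asset limit theorem has exact order $\Delta\log(1/\Delta)+\Delta\Lambda^{-1}(\Delta)$.

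## 1 Introduction

In the framework of Almgren and Chriss [2], a trader chooses a speed of execution and obtains it with certainty. In a second family of models, inspired by Avellaneda and Stoikov [3], the trader posts limit orders and controls only the intensity of their execution. Guéant, Lehalle and Fernandez-Tapia [11] solved this problem for exponential intensities. Bayraktar and Ludkovski [4] treated a risk-neutral trader and proved that values and quotes converge to a fluid limit.

Guéant and Lehalle [10] combined risk aversion with a general intensity function. They reduced the problem to a system of ODEs for a certainty equivalent $\theta_\Delta$. They then proved that $\theta_\Delta$ converges uniformly to an Almgren–Chriss value function $\theta$ as the order size $\Delta$ tends to $0$. The difference $\theta-\theta_\Delta$ measures the effect of random execution, and their viscosity argument does not estimate it.

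Orders of magnitude are known in two neighboring fields. In risk-neutral dynamic pricing, Gallego and van Ryzin [9] bounded the analogous gap by $O(\sqrt\Delta)$. For a discrete-time model with positive multipliers, Jasin [12] obtained $O(\Delta\log(1/\Delta))$, and Wang and Wang [14] proved a lower bound of the same order. Abdallah and Reed [1] give approximations in several inventory regimes. For the vanishing viscosity limit of uniformly convex Hamilton–Jacobi equations, the rate $\varepsilon\log(1/\varepsilon)$ is due to Chaintron and Daudin [6] and to Cirant and Goffi [7]. Expansions in regions of smoothness go back to Fleming [8]. The coefficient of the logarithm can be read from closed formulas for exponential demand [4, 9] and for quadratic Hamiltonians [6]. To our knowledge it has not been determined for general intensities.

In this paper we sharpen the limit theorem of [10] to an expansion. We work under its hypotheses, with a Lipschitz terminal penalty. If the limiting strategy liquidates everything, or if the penalty is convex, we prove that, away from maturity and from zero inventory,
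$$\theta_\Delta=\theta-\rho\,\Delta\log\frac{\sqrt\Delta}{W}+o\Big(\Delta\log\frac1\Delta\Big),\qquad \rho=\frac{\Lambda}{|\Lambda'|}\Big(2-\frac{\Lambda\Lambda''}{\Lambda'^2}\Big).$$
Here $\rho$ is evaluated at the final quote of the limiting strategy, and $W$ is an explicit tolerance on the final inventory. The remainder is $O(\Delta)$ if $\Lambda''$ is locally Hölder. The formula holds uniformly across the critical inventory, which the bounds of [12, 14] exclude. We also show that $\Delta\log(1/\Delta)$ is not the uniform rate in general: for a tail $\delta^{-\alpha}$, $\alpha>1$, the exact order is $\Delta^{1-1/\alpha}$.

The proof matches an explicit supersolution with a Poisson process whose final value has a prescribed law. Measuring the cost of such a conditioning by relative entropy is classical [13], and entropy estimates are also central in [6]. The exponential change of variables in Section 4.3 comes from [9, 11], and the use of concavity to pass from values to quotes comes from [4].

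Section 2 presents the model and Section 3 gives general bounds on $\theta_\Delta$. Section 4 proves the expansion. Section 5 is devoted to the uniform rate and Section 6 to the optimal quotes. Appendix A treats several assets.

## 2 Liquidation with small limit orders: the model

### 2.1 Setup

The reference price follows $dS_t=\mu\,dt+\sigma\,dB_t$, where $B$ is a Brownian motion. A trader holding $q_0$ shares quotes $S_t+\delta_t$ and sells lots of size $\Delta$ with intensity $\Lambda(\delta_t)/\Delta$. The inventory takes values in $\Gamma=\{0,\Delta,\dots,q_0\}$. An inventory $q$ left at time $T$ is sold at the price $S_T-\ell(q)$. The trader has constant absolute risk aversion $\gamma>0$. We assume throughout:

- $\Lambda\in C^2(\mathbb R)$ is positive and strictly decreasing, $\Lambda\Lambda''<2\Lambda'^2$, and $\delta\Lambda(\delta)\to0$ as $\delta\to+\infty$;
- $\ell$ is continuous, nonnegative and nondecreasing;
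- the penalty $g(q)=q\ell(q)$ is $L$-Lipschitz on $[0,q_0]$, with $L>0$.

Only the third assumption is absent from [10, Theorem 5.1]. The first implies $\Lambda'<0$. We set
$$m=-\frac{\Lambda}{\Lambda'},\qquad c(q)=\tfrac12\gamma\sigma^2q^2-\mu q,\qquad Df(q)=\frac{f(q)-f(q-\Delta)}{\Delta},$$
$$h_\Delta(p)=\sup_\delta\Lambda(\delta)\frac{1-e^{-\gamma\Delta(\delta-p)}}{\gamma\Delta},\qquad h(p)=\sup_\delta\Lambda(\delta)(\delta-p).$$
Both Hamiltonians are decreasing, and $0\le h_\Delta\le h$.

By [10, Proposition 3.2 and Theorem 3.1], the value function with cash $x$ and price $S$ is $-\exp(-\gamma(x+qS+\theta_\Delta(t,q)))$, where $\theta_\Delta$ is the unique $C^1$ solution of
$$\partial_t\theta_\Delta-c(q)+1_{q>0}\,h_\Delta(D\theta_\Delta)=0,\qquad\theta_\Delta(T,\cdot)=-g.\tag{2.1}$$
The optimal quote $\delta^*_\Delta(t,q)$ is the unique root of
$$\delta-\frac1{\gamma\Delta}\log\big(1+\gamma\Delta\,m(\delta)\big)=D\theta_\Delta(t,q).\tag{2.2}$$
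We also use the comparison principle [10, Proposition 3.1]. On $[t,T]\times\{0,\dots,k\Delta\}$, a function $\psi$ that is $C^1$ in time dominates $\theta_\Delta$ if $\psi(T,\cdot)\ge-g$, $\psi(\cdot,0)\ge0$, and $\partial_t\psi-c+h_\Delta(D\psi)\le0$ for $q>0$.

### 2.2 The Almgren–Chriss problem

Let $\bar v=\Lambda(-\infty)\le\infty$. Set $r(v)=v\Lambda^{-1}(v)$ on $(0,\bar v)$, $r(0)=0$, and $r=-\infty$ on $[\bar v,\infty)$. Then $r$ is continuous at $0$, and $r'(\Lambda(\delta))=\delta-m(\delta)$.

The map $\delta\mapsto\delta-m(\delta)$ has derivative $2-\Lambda\Lambda''/\Lambda'^2>0$. It is onto $\mathbb R$, because the supremum defining $h(p)$ is attained for every $p$. Hence $r$ is strictly concave and $r'$ has a $C^1$ inverse $\nu:\mathbb R\to(0,\bar v)$. Define $\rho(v)=-vr''(v)>0$. Then
$$\rho(\Lambda(\delta))=m(\delta)\big(1-m'(\delta)\big),\qquad h(p)=\max_v\big(r(v)-pv\big),\qquad h'=-\nu,\qquad h''=\frac{\nu}{\rho(\nu)}.$$
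This is the function $\rho$ of the introduction. It equals $1/k$ when $\Lambda$ is proportional to $e^{-k\delta}$.

A trading curve is a nonincreasing absolutely continuous function $Q$ on $[t,T]$, with speed $v=-Q'$. We set
$$\mathcal J(Q)=\int_t^T\big(r(v_s)-c(Q_s)\big)ds,\qquad\theta(t,q)=\sup_{Q_t=q,\ Q_T\ge0}\big(\mathcal J(Q)-g(Q_T)\big).\tag{2.3}$$
This is the limit identified in [10]. We only use the definition (2.3).

Below, $\Delta$ is small enough and $C$ denotes a positive constant independent of $\Delta$. The symbol $\asymp$ means equality up to such factors.

## 3 Bounds on the value function

### 3.1 Optimal trading curves

A *characteristic* is a solution of $Q'=-\nu(p)$, $p'=c'(Q)$ on $[t,T]$. To a characteristic with values in $[0,q_0]$ we attach
$$v_s=\nu(p_s),\qquad Z_s=Q_s-Q_T,\qquad G(y)=g(y)-g(Q_T)+p_T(y-Q_T).$$

**Lemma 3.1.** *Let $t<T$ and $0<q\le q_0$. The supremum in (2.3) is attained, and every optimal curve is a characteristic with $p_T\ge-L$. If $Q_T>0$, then $p_T\le L$. If $g$ is convex, the optimal curve is unique and $G\ge0$. These statements hold for any $L$-Lipschitz penalty. For $g(q)=q\ell(q)$, if $Q_T=0$, then the multiplier $\lambda=p_T+\ell(0)$ is nonnegative.*

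**Proof:** Extend $c$ from $[0,q_0]$ to a convex $C^2$ function with bounded derivative, so that characteristics are global. Let $Q$ be a characteristic and $\tilde Q$ any curve. The tangent inequalities for $r$ and $c$ give
$$\mathcal J(\tilde Q)\le\mathcal J(Q)+p_t(\tilde Q_t-Q_t)-p_T(\tilde Q_T-Q_T),\tag{3.1}$$
with strict inequality if the speeds differ.

Fix $Q_t=q$. The endpoint $Q_T$ is continuous in $p_t$. It tends to $q$ as $p_t\to+\infty$ and to $q-\bar v(T-t)$ as $p_t\to-\infty$. By (3.1), each $y$ strictly between these limits is the endpoint of exactly one characteristic, which is the only best curve ending at $y$. So $p_t\mapsto Q_T$ is a homeomorphism and $p_T$ is continuous in $y$.

Let $A(y)$ be the value of $\mathcal J$ on this characteristic. Applying (3.1) in both directions gives $A'(y)=-p_T$. This derivative tends to $+\infty$ at the left end of the interval and to $-\infty$ at the right end. The only curve of finite reward with another endpoint is the constant curve, whose reward is $A(q-)$. Hence $A-g$ attains its maximum over the nonnegative endpoints, and the constant curve is not optimal. The bounds on $p_T$, $G$ and $\lambda$ are the first-order conditions at a maximum. Uniqueness for convex $g$ follows from the strict concavity of $A$. ∎

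We fix
$$K=L+T\max_{[0,q_0]}|c'|,\qquad b=\nu(-K-1).$$
Along an optimal curve, $p_s\ge-K$, so $v_s\le\nu(-K)<b$. If $p_T\le L$, then $v_s\ge\nu(K)$ for all $s$. Therefore
$$q<\nu(K)(T-t)\quad\Longrightarrow\quad Q_T=0\ \text{ and }\ \lambda>L.\tag{3.2}$$

We compare $\theta_\Delta$ with the affine function
$$\varphi(s,x)=\int_s^T\big(r(v_u)-c(Q_u)\big)du-g(Q_T)+p_s(x-Q_s).$$
For an optimal curve, $\varphi(t,q)=\theta(t,q)$. For any characteristic in $[0,q_0]$, differentiation gives
$$\partial_s\varphi-c(x)+h(p_s)=-\tfrac12\gamma\sigma^2(x-Q_s)^2,\qquad\varphi(T,\cdot)=G-g.\tag{3.3}$$

### 3.2 Upper and lower bounds

**Lemma 3.2.** *Let $\psi$ be $C^1$ in time on $[t,T]\times\{-\Delta,0,\dots,k\Delta\}$. Suppose that $\partial_s\psi-c+h_\Delta(D\psi)\le0$ and $\psi(T,\cdot)\ge-g$ on $\{0,\dots,k\Delta\}$. Then $\theta_\Delta\le\psi$ there. The same holds with $h$ in place of $h_\Delta$. In particular, $\theta_\Delta\le\varphi$ if $G\ge0$.*

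**Proof:** The inequality at $0$ gives $\partial_s\psi(s,0)\le0$, hence $\psi(s,0)\ge0$. The comparison principle applies. ∎

**Lemma 3.3.** *We have $D\theta_\Delta\ge-K$. If $g$ is convex, then $\theta_\Delta(t,\cdot)$ is concave on $\Gamma$.*

**Proof:** For the first claim, apply Lemma 3.2 to $\theta_\Delta(s,q+\Delta)+\Delta\big(L+(T-s)\max|c'|\big)$.

For the second, set $P_q=D\theta_\Delta(\cdot,q)$, $F_q=h_\Delta(P_q)$ and $F_0=0$. By (2.1),
$$\Delta\,\partial_t(P_{q+\Delta}-P_q)=\gamma\sigma^2\Delta^2-(F_{q+\Delta}-F_q)+(F_q-F_{q-\Delta}).$$
Suppose that $F_q\ge F_{q-\Delta}$, which holds for $q=\Delta$. Then $P_{q+\Delta}-P_q$ is nondecreasing in time whenever it is positive. It is nonpositive at $T$, hence at all times. So $F_{q+\Delta}\ge F_q$, and we conclude by induction. ∎

To bound $\theta_\Delta$ from below we use auxiliary point processes, which need not come from admissible quotes. For $0\le a<b$, let $r_a$ be the concave function that equals $r$ on $[a,b]$, is linear on $[0,a]$ with $r_a(0)=0$, and has slope $r'(b)=-K-1$ on $[b,\infty)$. Set
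$$\mathcal B_s(u)=r(v_s)+p_s(u-v_s)-r_a(u).$$

**Lemma 3.4.** *Let $x\in\Gamma$. Let $N$ be a counting process on $[t,T]$ with $N_t=0$ and intensity $V/\Delta$, such that $X=x-\Delta N\ge0$. Then*
$$\varphi(t,x)-\theta_\Delta(t,x)\le\mathbb E\Big[\int_t^T\Big(\mathcal B_s(V_s)+\tfrac12\gamma\sigma^2(X_s-Q_s)^2\Big)ds+G(X_T)\Big]+T\epsilon_a,$$
*where $\epsilon_a=O(\Delta)$ for fixed $a>0$, and $\epsilon_0=O(r(\Delta))$.*

**Proof:** We first show that
$$r_a(u)-Pu\le h_\Delta(P)+\epsilon_a\qquad(u\ge0,\ P\ge-K).\tag{3.4}$$
For $a>0$ take $\epsilon_a=\frac12\gamma\Delta\max_{[a,b]}u(\Lambda^{-1}(u)+K)^2$. Let $u\in[a,b]$ and $\delta=\Lambda^{-1}(u)$. If $\delta\le P$, the left side is nonpositive. Otherwise (3.4) follows from $1-e^{-y}\ge y-y^2/2$. The left side is linear on $[0,a]$ and decreasing on $[b,\infty)$, so (3.4) holds for all $u$.

For $a=0$, note that $r_0\le r_\Delta+r(\Delta)$. Since $r$ is bounded on $(0,b]$, we have $\epsilon_\Delta\le C\Delta\Lambda^{-1}(\Delta)=Cr(\Delta)$. So we may take $\epsilon_0=\epsilon_\Delta+r(\Delta)$.

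Now let $F=\varphi-\theta_\Delta$, so that $F(T,\cdot)=G$. By (2.1), (3.3), (3.4) and Lemma 3.3, at $(s,X_s)$ we have
$$\partial_sF-V_s\,DF\ge-\mathcal B_s(V_s)-\tfrac12\gamma\sigma^2(X_s-Q_s)^2-\epsilon_a.$$
This also holds when $X_s=0$, since then $V_s=0$. As $\mathbb E\int V_s\,ds\le x$, Dynkin's formula applies and gives the result. ∎

## 4 Expansion in the limit regime

### 4.1 The main theorem

Fix $\eta>0$. We consider optimal curves starting from points with
$$t\le T-\eta,\qquad q\in\Gamma,\qquad q\ge\eta.\tag{4.1}$$
Constants may depend on $\eta$, but not on the point or the curve.

The costates $p_s$ stay in a fixed compact set. Indeed, $|p_s|\le K$ if $Q_T>0$. If $Q_T=0$, some speed is at least $\eta/T$, and $p$ oscillates by at most $K$. We can therefore fix $a>0$ such that $v_s\ge2a$. It follows that $Z_s\asymp T-s$ and $|v_s-v_T|\le CZ_s$, and that $G$ is $C$-Lipschitz.

Write $\rho_T=\rho(v_T)$. Choose a compact interval of $(0,\bar v)$ containing $[a,b]$ and all the numbers $\nu(p_s-\rho_Td)$ with $|d|\le1$. Let $\omega$ be a concave modulus of continuity of $\rho$ on this interval, with $\omega(x)\ge x$. Set
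$$\Omega=1+\int_\Delta^1\frac{\omega(x)}x\,dx.$$
We always have $\Omega=o(\log(1/\Delta))$, and $\Omega$ is bounded if $\Lambda''$ is locally Hölder.

**Theorem 4.1 (Cost of non-execution risk).** *Consider an optimal curve starting from a point (4.1). Suppose that $Q_T=0$ or that $g$ is convex. Let $W$ be the length of the interval*
$$I=\{y\in[0,q_0]:\ |y-Q_T|\le\sqrt\Delta,\ G(y)\le\Delta\}.$$
*Then, uniformly over such points,*
$$\theta(t,q)-\theta_\Delta(t,q)=\rho(v_T)\,\Delta\log\frac{\sqrt\Delta}{W}+O(\Delta\Omega).$$

Selling at the intensity $v_s/\Delta$ would leave fluctuations of order $\sqrt\Delta$ in the final inventory. The theorem gives the price of reducing them to the size $W$. In the usual cases it takes the following forms.

**Corollary 4.1.** *Up to $O(\Delta\Omega)$, the difference $\theta(t,q)-\theta_\Delta(t,q)$ is equal to:*

1. *$\frac12\rho(v_T)\Delta\log(1/\Delta)$, at a fixed point where $Q_T=0$ and $\lambda>0$;*
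2. *$\rho(v_T)\Delta\log(1+\lambda/\sqrt\Delta)$, uniformly on (4.1), if $g$ is convex with Lipschitz derivative, where we put $\lambda=0$ when $Q_T>0$;*
3. *$\frac{1-\beta}{2(1+\beta)}\rho(v_T)\Delta\log(1/\Delta)$, if $Q_T=0$, $\lambda=0$ and $\ell(y)-\ell(0)\asymp y^\beta$ with $0<\beta<1$.*

**Proof:** In the first case $\lambda y\le G(y)\le Cy$, so $W\asymp\Delta$. In the second, $0\le G(y)-\lambda|y-Q_T|\le C(y-Q_T)^2$, so $W\asymp\sqrt\Delta/(1+\lambda/\sqrt\Delta)$. In the third, $W\asymp\Delta^{1/(1+\beta)}$. ∎

### 4.2 Two matching estimates

We prove Theorem 4.1 through two propositions. The first does not require (4.1).

**Proposition 4.1 (A supersolution).** *Consider an optimal curve from $(t,q)$ and set $n_s=Z_s/\Delta$. Let $\rho_0>0$ and $w\ge2$, and let $\varepsilon\ge0$ be continuous on $[0,\infty)$. Suppose that*
$$G(y)\ge\rho_0\Big(\frac{|y-Q_T|}{w}-\Delta\Big)\qquad(0\le y\le q_0),\tag{4.2}$$
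$$h''(p_s-\rho_0d)\le\big(1+\varepsilon(n_s)\big)\frac{v_s}{\rho_0}\qquad\big(t\le s\le T,\ |d|\le(1+n_s)^{-1/4}\big).\tag{4.3}$$
*Then, for every $x\in\Gamma$,*
$$\varphi(t,x)-\theta_\Delta(t,x)\ge\rho_0\Delta\Big(\frac12\log\Big(1+\frac{n_t}{w^2}\Big)-7-2\int_0^{n_t}\frac{\varepsilon(n)}{1+n}\,dn\Big).$$

**Proof:**

*Step 1: a profile on the unit lattice.* For $n\ge0$ set
$$u=n+w^2,\qquad\beta=\frac w{\sqrt u},\qquad\kappa=(w^2u)^{-1/4}.$$
Then $\beta\le1$, $\beta\kappa^2=1/u$, $\kappa u\ge2$ and $\kappa\le(1+n)^{-1/4}$. Define $z(n)$ and $U_0(n)$ by
$$z'=(1+\varepsilon)(1+\beta)+4\beta,\quad z(0)=w^2,\qquad U_0'=\frac1{2z}-\frac{1+\varepsilon}{4\beta z^2},\quad U_0(0)=-1.$$
Note that $z\ge u$. Let
$$U(n,\xi)=U_0(n)+\max_{|\alpha|\le\kappa}\big(\alpha\xi-\tfrac12z\alpha^2\big).$$
This function is $C^1$. The maximizer $\alpha=\partial_\xi U$ is the projection of $\xi/z$ on $[-\kappa,\kappa]$. Since $\kappa$ decreases, $\partial_nU\le U_0'-z'\alpha^2/2$.

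Put $d=U(n,\xi)-U(n,\xi-1)$. Then $|d|\le\kappa$ and $0\le\alpha-d\le1/(2z)$. The last inequality is an equality if $|\xi|\le\kappa z-1$. Otherwise $|\alpha|\ge\kappa/2$, and so $1/(2z)\le\beta\kappa^2/2\le2\beta\alpha^2$. In both cases,
$$\alpha-d\ge\frac1{2z}-2\beta\alpha^2.$$
Young's inequality gives $d^2\le(1+\beta)\alpha^2+1/(2\beta z^2)$. By the choice of $z'$ and $U_0'$, we obtain
$$\partial_nU+\tfrac12(1+\varepsilon)d^2\le\frac1{2z}-2\beta\alpha^2\le\partial_\xi U-d.\tag{4.4}$$

*Step 2: comparison.* Let
$$\psi(s,x)=\varphi(s,x)-\rho_0\Delta\,U\Big(n_s,\frac{x-Q_s}\Delta\Big).$$
Then $\partial_s\psi=\partial_s\varphi+\rho_0v_s(\partial_nU-\partial_\xi U)$ and $D\psi=p_s-\rho_0d$. Taylor's formula and (4.3) give
$$h(D\psi)\le h(p_s)+\rho_0v_s\big(d+\tfrac12(1+\varepsilon)d^2\big).$$
By (3.3) and (4.4), $\partial_s\psi-c+h(D\psi)\le0$. Since $U(0,\xi)\le|\xi|/w-1$, (4.2) gives $\psi(T,\cdot)\ge-g$. Lemma 3.2 and the bound $U\ge U_0$ yield
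$$\theta_\Delta(t,x)\le\varphi(t,x)-\rho_0\Delta\,U_0(n_t).$$

*Step 3: the size of $U_0$.* We have $z'-1\le2\varepsilon+5\beta$ and $1/(\beta z)\le\beta\le1$. Hence
$$U_0'\ge\frac{z'}{2z}-\frac{5\varepsilon+11\beta}{4u}.$$
We integrate, using $z\ge u\ge1+n$ and $\int_0^\infty\beta u^{-1}dn=2$. ∎

From now on, $\chi(z)=z\log z-z+1$. We use that $0\le\chi(z)\le(z-1)^2$ and that $\int_v^{vz}(vz-u)u^{-1}du=v\chi(z)$.

**Proposition 4.2 (A conditioned Poisson process).** *Consider an optimal curve from a point (4.1). Let $I\subset[0,q_0]$ be any interval of length $W>0$ on which $|y-Q_T|\le\sqrt\Delta$ and $G\le\Delta$. Then, for $x\in\Gamma$ with $|x-q|\le\sqrt\Delta$,*
$$\varphi(t,x)-\theta_\Delta(t,x)\le\rho_T\Delta\log\frac{\sqrt\Delta}W+C\Delta\Omega.$$

**Proof:**

*Step 1: the process.* Draw $Y$ uniformly among the points of $\Gamma$ within distance $\Delta$ of $I$. There are at least $W/\Delta$ of them. Given $Y$, sell $k=(x-Y)/\Delta$ lots at independent times with density $v_s/Z_t$, and let $N$ count these sales. We have $|k-Z_t/\Delta|\le3/\sqrt\Delta$ and $X_T=Y$.

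Given $Y$, the variable $(X_s-Y)/\Delta$ is binomial with parameters $k$ and $Z_s/Z_t$. Hence
$$G(X_T)\le C\Delta,\qquad\mathbb E(X_s-Q_s)^2\le C\Delta.$$
If $Y$ is known, $N$ has intensity $v_s\xi_s/\Delta$, where $\xi_s=(X_{s-}-Y)/Z_s$. In its own filtration it therefore has intensity $v_s\zeta_s/\Delta$, where $\zeta_s=\mathbb E[\xi_s\mid\mathcal F^N_{s-}]$. We apply Lemma 3.4 in this filtration. It remains to estimate $\mathbb E\int\mathcal B_s(v_s\zeta_s)\,ds$.

We have $\mathbb E\zeta_s\le C$ and $\zeta_s\le q_0/Z_s$. A binomial variable of mean $M$ has fourth central moment at most $3M^2+M$. With Jensen's inequality, this gives
$$\mathbb E(\zeta_s-1)^4\le\mathbb E(\xi_s-1)^4\le C(\Delta/Z_s)^2\qquad\text{when }Z_s\ge\Delta.\tag{4.5}$$

*Step 2: entropy.* Consider the Poisson process of intensity $v_s/\Delta$. Given its total count, its jump times have the same law as those of $N$. This count has mean $Z_t/\Delta\asymp1/\Delta$. By Stirling's formula, it takes each possible value of $k$ with probability at least $\sqrt\Delta/C$. So the law of $N$ has density at most $C\sqrt\Delta/W$ with respect to the Poisson law.

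By the likelihood formula for point processes [5, Chapter VI], the logarithm of this density is $\int\log\zeta_s\,dN_s-\Delta^{-1}\int v_s(\zeta_s-1)\,ds$. The bounds on $\zeta$ make both terms integrable. Taking expectations, we get
$$\mathbb E\int_t^Tv_s\chi(\zeta_s)\,ds\le\Delta\log\frac{\sqrt\Delta}W+C\Delta.\tag{4.6}$$

*Step 3: from entropy to cost.* Since $r_a$ is Lipschitz, $\mathcal B_s(v_sz)\le C(1+z)$. The times with $Z_s<\Delta$ thus contribute at most $C\Delta$. For the other times we use
$$\mathcal B_s(v_sz)\le v_s\chi(z)\big(\rho_T+C\omega(Z_s)+C\omega(|z-1|)\big)\qquad(z\ge0).\tag{4.7}$$
If $v_sz\in[a,b]$, this follows from $\mathcal B_s(v_sz)=\int_{v_s}^{v_sz}(v_sz-u)\rho(u)u^{-1}du$. Otherwise $|z-1|\ge1/C$. Then $1+z\le C\chi(z)\omega(|z-1|)$, and (4.7) holds again.

Concavity gives $\omega(y)\le\omega(y_0)(1+y/y_0)$ for all $y\ge0$ and $y_0>0$. Take $y_0=\sqrt{\Delta/Z_s}$. By (4.5), and since $v_s\,ds=-dZ_s$, the two error terms in (4.7) contribute at most
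$$C\int_\Delta^{q_0}\frac\Delta Z\Big(\omega(Z)+\omega\big(\sqrt{\Delta/Z}\big)\Big)dZ\le C\Delta\Omega.$$
The main term is bounded by (4.6). ∎

**Proof of Theorem 4.1:** The ratio $G(y)/|y-Q_T|$ is nonnegative, and it is nondecreasing as $y$ moves away from $Q_T$ on either side. For convex $g$ this follows from Lemma 3.1. If $Q_T=0$, the ratio equals $p_T+\ell(y)\ge\lambda\ge0$. So $I$ is an interval. Since $G$ is Lipschitz and $Q_T\le q_0-2a\eta$, we have $\Delta/C\le W\le2\sqrt\Delta$.

We prove the slightly stronger statement
$$\varphi(t,x)-\theta_\Delta(t,x)=\rho_T\Delta\log\frac{\sqrt\Delta}W+O(\Delta\Omega)\qquad(x\in\Gamma,\ |x-q|\le\sqrt\Delta).\tag{4.8}$$
The upper bound is Proposition 4.2. If $W\ge\sqrt\Delta$, the lower bound follows from $\theta_\Delta\le\varphi$.

Suppose that $W<\sqrt\Delta$. A point $y\in[0,q_0]$ with $|y-Q_T|>W$ lies beyond an endpoint of $I$ at which $G=\Delta$. Therefore $G(y)\ge\Delta|y-Q_T|/W$ at such a point. As $G\ge0$ everywhere, (4.2) holds with $\rho_0=\rho_T$ and $w=CW/\Delta\ge2$, for $C$ large enough.

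Since $h''=\nu/\rho(\nu)$ and $|v_s-v_T|\le CZ_s$, condition (4.3) holds with
$$\varepsilon(n)=C\omega\big((1+n)^{-1/4}\big)+C\omega(\Delta n).$$
For this choice,
$$\int_0^{q_0/\Delta}\frac{\varepsilon(n)}{1+n}\,dn\le C\Omega,\qquad\frac12\log\Big(1+\frac{Z_t}{\Delta w^2}\Big)\ge\log\frac{\sqrt\Delta}W-C.$$
Proposition 4.1 now gives the lower bound. ∎

### 4.3 Non-convex penalties

Theorem 4.1 leaves out partial liquidation with a non-convex penalty. For exponential intensities, an exponential change of variables makes (2.1) linear. For general intensities, one inequality survives.

**Proposition 4.3 (Superposition).** *Let $(g_j)$ be a finite family of convex $L'$-Lipschitz functions on $[0,q_0]$, with $\min_jg_j\le g+\epsilon$ on $\Gamma$. Let $\theta^j$ be the value (2.3) for the penalty $g_j$. There is a constant $R$, depending on the family only through $L'$, such that for $t<T$ and $q\in\Gamma\setminus\{0\}$,*
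$$\theta_\Delta(t,q)\le\max\Big\{\theta(t,q),\ \epsilon+R\Delta\log\sum_je^{\theta^j(t,q)/(R\Delta)}\Big\}.$$

**Proof:** Let $p^j$ and $\varphi^j$ be attached to the optimal curve for $g_j$. Suppose first that $p^j_T>L'$ for some $j$. That curve then ends at $0$. Build $\varphi$ from it with the penalty $g$. We have $G\ge0$, so $\theta_\Delta(t,q)\le\varphi(t,q)\le\theta(t,q)$.

Otherwise $|p^j_s|\le K'=L'+T\max|c'|$ for all $j$ and $s$. Let $R$ be the maximum of $\rho\circ\nu$ on $[-K',K']$. The function $z\mapsto h(-R\log z)$ has second derivative $R\nu(R/\rho-1)/z^2$, so it is convex on $[e^{-K'/R},e^{K'/R}]$. Set
$$\psi=R\Delta\log\sum_je^{\varphi^j/(R\Delta)},\qquad\pi_j=e^{(\varphi^j-\psi)/(R\Delta)}.$$
Then $\sum\pi_j=1$, $\partial_s\psi=\sum\pi_j\partial_s\varphi^j$ and $e^{-D\psi/R}=\sum\pi_je^{-p^j_s/R}$. Jensen's inequality gives $h(D\psi)\le\sum\pi_jh(p^j_s)$. By (3.3), and since $\varphi^j(T,\cdot)\ge-g_j$, Lemma 3.2 applies to $\psi+\epsilon$. ∎

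The value $\theta_\Delta(t,q)$ does not depend on $q_0$, so it is defined whenever $q/\Delta$ is an integer.

**Theorem 4.2 (Smooth penalties).** *Suppose that $g\in C^2$ and fix $t<T$. For almost every $q\in(0,q_0)$, the following holds as $\Delta\to0$ with $q/\Delta\in\mathbb N$. If an optimal curve from $(t,q)$ ends at $0$, then*
$$\theta(t,q)-\theta_\Delta(t,q)=\tfrac12\rho(v_T)\Delta\log(1/\Delta)+O(\Delta\Omega).$$
*Otherwise, $\theta(t,q)-\theta_\Delta(t,q)=O(\Delta\Omega)$. The constants depend on $(t,q)$.*

**Proof:** Let $\Xi(y,\pi)$ be the inventory at time $t$ of the characteristic with terminal data $(y,\pi)$. This map is $C^1$. The derivatives $(\hat Q,\hat p)$ of the characteristic with respect to $\pi$ satisfy
$$(\hat Q\hat p)'=h''\hat p^2+c''\hat Q^2,\qquad(\hat Q_T,\hat p_T)=(0,1).$$
So $\hat Q\hat p<0$ on $[t,T)$, and $\partial_\pi\Xi<0$.

We exclude the point $\Xi(0,-\ell(0))$ and the critical values of $y\mapsto\Xi(y,-g'(y))$. By Sard's theorem they form a null set. Fix any other $q$ and take $q_0=q$. If an optimal curve ends at $0$, then $\lambda>0$ and Corollary 4.1 applies.

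Otherwise let $\Phi=\theta(t,q)-A+g\ge0$, with $A$ as in the proof of Lemma 3.1. Its zero set $\mathcal Y$ is a compact set of interior endpoints. We have $\Phi'(y)=p_T(y)+g'(y)$, where $\Xi(y,p_T(y))=q$. So $\Phi$ is $C^2$, and on $\mathcal Y$,
$$0\ne\frac d{dy}\,\Xi(y,-g'(y))=-\partial_\pi\Xi\;\Phi''(y).$$
Hence $\mathcal Y$ is finite and $\Phi\ge\operatorname{dist}(\cdot,\mathcal Y)^2/C$.

Let $M=1+\max|g''|$. For $y_j=j\sqrt\Delta\in[0,q]$, set
$$g_j(y)=g(y_j)+g'(y_j)(y-y_j)+M(y-y_j)^2.$$
Then $\min_jg_j\le g+2M\Delta$ and $g_j(y)\ge g(y)+\frac M2(y-y_j)^2$. It follows that $\theta^j(t,q)\le\theta(t,q)-\operatorname{dist}(y_j,\mathcal Y)^2/C$. The sum $\sum_je^{(\theta^j-\theta)/(R\Delta)}$ is therefore bounded, and Proposition 4.3 gives $\theta_\Delta(t,q)\le\theta(t,q)+C\Delta$.

For the reverse bound, any optimal curve has $G(y)\le M(y-Q_T)^2$. We apply Proposition 4.2 with $I=[Q_T,Q_T+\sqrt{\Delta/M}]$. ∎

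## 5 The uniform rate of convergence

### 5.1 Upper and lower bounds

As in [10], let $\theta^c_\Delta(t,q)=\theta_\Delta(t,\Delta\lceil q/\Delta\rceil)$. We now estimate $\theta^c_\Delta-\theta$ on all of $[0,T]\times[0,q_0]$. Small inventories are sold at high quotes, so the tail of $\Lambda$ matters. Set $\bar\rho(v)=\max_{[v,b]}\rho$.

**Theorem 5.1 (Uniform rate).** *For small $\Delta$,*
$$\frac\Delta C\Big(\Lambda^{-1}(\Delta)+\log\frac1\Delta\Big)\le\|\theta^c_\Delta-\theta\|_\infty\le C\Delta\Big(\Lambda^{-1}(\Delta)+\int_\Delta^b\frac{\bar\rho(v)}v\,dv\Big).$$
*If $\rho$ is bounded or monotone near $v=0$, then*
$$\|\theta^c_\Delta-\theta\|_\infty\asymp\Delta\Lambda^{-1}(\Delta)+\Delta\log(1/\Delta).$$

**Proof:** In Steps 1 and 2 we take $t<T$ and $q\in\Gamma\setminus\{0\}$. At the other grid points $\theta_\Delta=\theta$.

*Step 1: $\theta_\Delta\le\theta+C\Delta\log(1/\Delta)$.* Apply Proposition 4.3 to the functions $g(y)+L|\cdot-y|$, $y\in\Gamma$. Each dominates $g$, and their minimum equals $g$ on $\Gamma$. The resulting bound is sufficient because $\bar\rho\ge\rho(b)$.

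*Step 2: the bound on $\theta-\theta_\Delta$.* Take an optimal curve. Round $Z_t/\Delta$ at random to an adjacent integer, preserving its mean. Sell that many lots at independent times with density $v_s/Z_t$. The intensity is $v_s\xi_s/\Delta$, where $Z_s\xi_s/\Delta$ is the number of these lots still unsold.

This number and $N_s$ are each a sum of independent Bernoulli variables. Hence $\mathbb E\xi_s=1$, $\mathbb EX_s=Q_s$ and $\mathbb E(X_s-Q_s)^2\le q_0\Delta$. The inequalities of Jensen and Chernoff give
$$\mathbb E\chi(\xi_s)\le\log\mathbb E\xi_s^2\le\log(1+\Delta/Z_s),\qquad\mathbb P(\xi_s<\tfrac12)\le e^{-Z_s/(8\Delta)}.$$
Moreover $\mathbb EG(X_T)=\mathbb Eg(X_T)-g(Q_T)\le L\Delta$. By Lemma 3.4 with $a=0$, it remains to bound $\int\mathbb E\mathcal B_s(v_s\xi_s)\,ds$.

If $v_s\le4\Delta$, the inequality $r_0(u)\ge-(K+1)u$ gives $\mathbb E\mathcal B_s(v_s\xi_s)\le r(v_s)+(K+1)v_s\le Cr(\Delta)$.

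Now let $v_s>4\Delta$. For $z<\frac12$ we have $\mathcal B_s(v_sz)\le\mathcal B_s(0)\le v_s(\Lambda^{-1}(\Delta)+K)$. This case contributes at most $8\Delta(\Lambda^{-1}(\Delta)+K)$. For $z\ge\frac12$, Taylor's formula gives $\mathcal B_s(v_sz)\le v_s\bar\rho(v_s/2)\chi(z)$. We are left with
$$\int_{\{v_s>4\Delta\}}v_s\,\bar\rho(v_s/2)\log(1+\Delta/Z_s)\,ds.$$
The times with $v_s\le Z_s$ or $Z_s\le4\Delta$ contribute at most $C\Delta\bar\rho(2\Delta)$. The other times contribute at most $\Delta\int_{4\Delta}^b\bar\rho(Z/2)Z^{-1}dZ$. Since $\bar\rho$ is nonincreasing, both quantities are at most $C\Delta\int_\Delta^b\bar\rho(v)v^{-1}dv$.

*Step 3: points off the grid.* Let $q'=q+\epsilon$ with $0<\epsilon\le\Delta$. Translating a curve gives $\theta(t,q')\ge\theta(t,q)-K\epsilon$.

Conversely, multiply an optimal curve from $q'$ by $q/q'$. By concavity of $r$, the loss is at most $K\epsilon+(\epsilon/q')\int r(v_s)\,ds$. Since $r(v)\le r(\epsilon)+v\Lambda^{-1}(\epsilon)$, we obtain
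$$|\theta(t,q')-\theta(t,q)|\le K\epsilon+(T+1)r(\epsilon)\le Cr(\Delta).$$
This completes the upper bound.

*Step 4: the lower bound.* Fix $0<q_1<\min(q_0,\nu(K)T)$. At $t=0$ and $q\in\Gamma\cap[q_1/2,q_1]$, (3.2) gives $W\le\Delta/L$. By Theorem 4.1, the error there is at least $\Delta\log(1/\Delta)/C$.

Next let $\delta=\Lambda^{-1}(\Delta)$, so that $\delta\to\infty$ and $\Delta\delta\to0$. The function $P=\theta_\Delta(\cdot,\Delta)/\Delta$ satisfies $-P'=(h_\Delta(P)-c(\Delta))/\Delta$. Using the quote $\delta$ in the definition of $h_\Delta$, we see that $-P'\ge\delta/4$ whenever $P\le\delta/2$. Thus $P(0)\ge\min(\delta/2,\,T\delta/4-L)$. As $q\downarrow0$, the error $\theta^c_\Delta(0,q)-\theta(0,q)$ tends to $\Delta P(0)\ge\Delta\delta/C$.

*Step 5: regular tails.* If $\rho$ is bounded near $0$, the integral in the theorem is $O(\log(1/\Delta))$. If $\rho$ is nonincreasing near $0$, then $\bar\rho\le\rho+C$, and
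$$\int_\Delta^b\frac{\rho(v)}v\,dv=r'(\Delta)-r'(b)\le\Lambda^{-1}(\Delta)+C.\qquad∎$$

### 5.2 Examples

The term $\Delta\Lambda^{-1}(\Delta)$ in Step 4 was found between grid points. For the usual heavy tails, an error of the same order also occurs on the grid.

**Proposition 5.1.** *Suppose that $\rho$ is nonincreasing on some interval $(0,v_0]$. There are $C_0,q_1>0$ such that, for $q\in\Gamma\cap(0,q_1]$,*
$$\theta(0,q)-\theta_\Delta(0,q)\ge\rho(C_0q)\,\Delta\big(\tfrac12\log(q/\Delta)-24\big).$$

**Proof:** For small $q$, the optimal curve ends at $0$ and has mean speed $q/T$. Since $p$ oscillates by at most $K$, all its speeds are below $v_0$. Then $|(\log v_s)'|\le\max|c'|/\rho(v_0)$. Hence $e\,v_s\le C_0q\le v_0$ for a constant $C_0$ and all small $q$.

Let $\rho_0=\rho(C_0q)$. Since $\rho\ge\rho_0$ on $(0,C_0q]$, we have $r'(e^dv_s)\le p_s-\rho_0d$ for $0\le d\le1$. It follows that $h''(p_s-\rho_0d)\le e^{|d|}v_s/\rho_0$ for $|d|\le1$. It also follows that $p_T\ge\rho_0$ for small $q$, so $G(y)\ge\rho_0y$. We apply Proposition 4.1 with $w=2$ and $\varepsilon(n)=2(1+n)^{-1/4}$. ∎

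The formula $\rho=m(1-m')$ shows that Theorem 5.1 gives the following exact orders.

| $\Lambda(\delta)$ for large $\delta$ | Uniform error |
|---|---|
| $e^{-k\delta^\beta}$, $\beta\ge1$ | $\Delta\log(1/\Delta)$ |
| $e^{-k\delta^\beta}$, $0<\beta<1$ | $\Delta(\log(1/\Delta))^{1/\beta}$ |
| $\delta^{-\alpha}$, $\alpha>1$ | $\Delta^{1-1/\alpha}$ |

Each order is attained on the grid. For the first line this is Step 4. For the other two, apply Proposition 5.1 with $q\asymp\sqrt\Delta$ and with $q$ a large fixed multiple of $\Delta$, respectively.

## 6 Consequences for the optimal quotes

The Almgren–Chriss curve from $(t,q)$ suggests the quote $\Lambda^{-1}(v_t)$. Let $q_c=\Xi(0,-\ell(0))$ be the critical inventory at time $t$, with $\Xi$ as in the proof of Theorem 4.2.

**Theorem 6.1 (Convergence of quotes).** *Suppose that $g$ is convex. Uniformly on (4.1),*
$$|\delta^*_\Delta(t,q)-\Lambda^{-1}(v_t)|\le C\sqrt\Delta\,\Omega.$$
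*Suppose in addition that $\Lambda''$ is locally Hölder and $g'$ is Lipschitz, and fix $t<T$ with $q_c<q_0$. Then the error is at least $\sqrt\Delta/C$ at some grid point within distance $C\sqrt\Delta$ of $q_c$.*

**Proof:** Extend $g$ to $[0,2q_0]$ with slope $L$. This preserves the hypotheses and changes nothing on $[0,q_0]$.

By Lemma 3.3, $\varphi(t,\cdot)-\theta_\Delta(t,\cdot)$ is convex on the grid. By (4.8), it oscillates by $O(\Delta\Omega)$ on $|x-q|\le\sqrt\Delta$. Its slope at $q$, which is $p_t-D\theta_\Delta(t,q)$, is therefore $O(\sqrt\Delta\,\Omega)$.

By (2.2), $\delta^*_\Delta-m(\delta^*_\Delta)\le D\theta_\Delta\le\delta^*_\Delta$, so $\delta^*_\Delta$ is bounded. Using (2.2) again,
$$\delta^*_\Delta-m(\delta^*_\Delta)=D\theta_\Delta+O(\Delta).\tag{6.1}$$
The $C^1$ diffeomorphism $\delta\mapsto\delta-m(\delta)$ sends $\Lambda^{-1}(v_t)$ to $p_t$. This proves the first claim.

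For the second, (3.1) shows that the characteristic with terminal data $(0,\lambda-\ell(0))$ is optimal for every $\lambda\ge0$. Since $\partial_\pi\Xi<0$, we have $\lambda\asymp q_c-q$ just below $q_c$, and $\lambda=0$ for $q\ge q_c$.

Let $q_+$ be the first grid point above $q_c$, and $q_-$ the last one below $q_c-M\sqrt\Delta$. Write $E=\theta(t,\cdot)-\theta_\Delta(t,\cdot)$. For a large fixed $M$, Corollary 4.1(2) gives $E(q_-)-E(q_+)\ge\Delta$.

Let $p_t(q)$ be the initial costate of the optimal curve from $q$. By (3.1) and $G\ge0$, we have $D\theta(t,q)\ge p_t(q)$. Summing over grid points,
$$\sum_{q_-<q\le q_+}\big(D\theta_\Delta(t,q)-p_t(q)\big)\ge\frac{E(q_-)-E(q_+)}\Delta\ge1.$$
The sum has at most $2M/\sqrt\Delta$ terms, so one of them is at least $\sqrt\Delta/(2M)$. We conclude with (6.1). ∎

## Conclusion

For complete liquidation and for convex penalties, the logarithmic part of the cost of non-execution risk is determined by two quantities: the value of $\rho$ at the final trading speed and the tolerance $W$ on the final inventory. The uniform error also depends on the tail of the intensity function.

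Three questions remain open. We do not identify the term of order $\Delta$. For partial liquidation with a non-convex penalty, our expansion covers only $C^2$ penalties and almost every inventory. Finally, the two bounds of Theorem 5.1 need not match when $\rho$ is unbounded and oscillates near $0$.

## Appendix A: The multi-asset case

Consider $d$ assets with drift $\mu$ and covariance matrix $\Sigma$. Each pair $(\Lambda^i,\ell^i)$ satisfies the hypotheses of Section 2, and the lot sizes $\Delta^i$ are fixed multiples of $\Delta$. Set $c(q)=\frac\gamma2q\cdot\Sigma q-\mu\cdot q$. By [10, Theorem A.1], the certainty equivalent is the unique $C^1$ solution of
$$\partial_t\theta_\Delta-c(q)+\sum_i1_{q^i>0}\,h^i_{\Delta^i}(D^i\theta_\Delta)=0,\qquad\theta_\Delta(T,q)=-\sum_ig^i(q^i).$$
Define $\theta$ by (2.3), with the reward $\sum_ir^i(v^i)$ and the penalty $\sum_ig^i$.

**Theorem A.1.** *Suppose that every $g^i$ is convex. Define $W^i$ as in Theorem 4.1, from $g^i$, $\Delta^i$ and the $i$-th component of the optimal curve. Uniformly over $t\le T-\eta$ and grid points with $\min_iq^i\ge\eta$,*
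$$\theta(t,q)-\theta_\Delta(t,q)=\sum_i\rho^i(v^i_T)\,\Delta^i\log\frac{\sqrt{\Delta^i}}{W^i}+o\big(\Delta\log(1/\Delta)\big).$$
*The remainder is $O(\Delta)$ if every $(\Lambda^i)''$ is locally Hölder.*

**Proof:** The functions $-r^i$ are strictly convex, lower semicontinuous and superlinear, so the direct method gives a unique optimal curve. Freeze all its components but one. The proof of Lemma 3.1 applies to the resulting time-dependent running cost. It gives costates with $v^i=\nu^i(p^i)$, $(p^i)'=\partial_ic(Q)$ and $G^i\ge0$. The compactness argument of Section 4.1 applies to each component. The affine function $\varphi$ satisfies
$$\partial_s\varphi-c(x)+\sum_ih^i(p^i_s)=-\tfrac\gamma2(x-Q_s)\cdot\Sigma(x-Q_s).$$

Lemma 3.2 remains valid with the sum of the Hamiltonians. Indeed, suppose that $\psi-\theta_\Delta+\epsilon(T-s)$ has a negative minimum for some $\epsilon>0$. At that point $s<T$, $\partial_s(\psi-\theta_\Delta)\ge\epsilon$, and $D^i\psi\le D^i\theta_\Delta$ whenever $x^i>0$. This is impossible, because the Hamiltonians are nonnegative and decreasing. Translating in the direction $i$, as in Lemma 3.3, then bounds $D^i\theta_\Delta$ from below.

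For the lower bound on $\theta-\theta_\Delta$, subtract from $\varphi$ one profile of Proposition 4.1 for each asset with $W^i<\sqrt{\Delta^i}$, with the parameters used in the proof of Theorem 4.1. Each profile depends on one coordinate. The inequalities (4.4) and the terminal inequalities therefore add up, and the result is a supersolution.

For the upper bound, run the processes of Proposition 4.2 independently for the $d$ assets. They have no common jumps, so the proof of Lemma 3.4 gives the sum of the single-asset terms $\mathcal B^i_s$ and $G^i$. The only coupling term is
$$\frac\gamma2\,\mathbb E\int_t^T(X_s-Q_s)\cdot\Sigma(X_s-Q_s)\,ds=O(\Delta).\qquad∎$$

## References

[1] T. Abdallah and J. Reed. Regime-dependent approximations for the single-item dynamic pricing problem. *Operations Research*, 74(3), 2026.

[2] R. Almgren and N. Chriss. Optimal execution of portfolio transactions. *Journal of Risk*, 3, 2001.

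[3] M. Avellaneda and S. Stoikov. High-frequency trading in a limit order book. *Quantitative Finance*, 8(3), 2008.

[4] E. Bayraktar and M. Ludkovski. Liquidation in limit order books with controlled intensity. *Mathematical Finance*, 24(4), 2014. arXiv:1105.0247.

[5] P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

[6] L.-P. Chaintron and S. Daudin. Optimal rate of convergence in the vanishing viscosity for uniformly convex Hamilton–Jacobi equations. arXiv:2506.13255, 2025.

[7] M. Cirant and A. Goffi. Convergence rates for the vanishing viscosity approximation of Hamilton–Jacobi equations: the convex case. arXiv:2502.15495, 2025.

[8] W. H. Fleming. Stochastic control for small noise intensities. *SIAM Journal on Control*, 9, 1971.

[9] G. Gallego and G. van Ryzin. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science*, 40(8), 1994.

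[10] O. Guéant and C.-A. Lehalle. General intensity shapes in optimal liquidation. *Mathematical Finance*, 25(3), 2015. arXiv:1204.0148, whose numbering we follow.

[11] O. Guéant, C.-A. Lehalle and J. Fernandez-Tapia. Optimal portfolio liquidation with limit orders. *SIAM Journal on Financial Mathematics*, 3, 2012.

[12] S. Jasin. Reoptimization and self-adjusting price control for network revenue management. *Operations Research*, 62(5), 2014.

[13] C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete and Continuous Dynamical Systems*, 34(4), 2014.

[14] Y. Wang and H. Wang. Constant regret re-solving heuristics for price-based revenue management. *Operations Research*, 70(6), 2022. arXiv:2009.02861.
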